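\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tbX}{\widetilde{\mathbf{X}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Ps}{P^{\star}}
\newcommand{\Pb}{P^{\pi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\lfdr}{\mathrm{lfdr}}
\newcommand{\hV}{\widehat V}

\title{Removing the Price of Masking:\\ Optimal Knockoff Inference via Cross-Fitted Likelihood Ratios}
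\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff methods control the false discovery rate (FDR) by hiding, for all features at once, which of two columns is real. Spector and Fithian found the asymptotically best statistic under this restriction, assuming local dependence and a correct prior. We show that the restriction itself wastes power and can be removed. The \emph{cross-fitted likelihood ratio} (CLR) filter hides one random fold of features at a time, and it controls the frequentist FDR in finite samples. In any Bayesian model with $s\gg\log p$ expected non-nulls, it asymptotically makes at least as many discoveries as every filter, adaptive or not, that uses the same knockoffs at a smaller level. The same holds against every method that bounds its false discoveries by a sum over features, with exponential tails. We assume nothing about dependence, the design or the likelihood, and the prior may be wrong by $o(s)$ in Kullback--Leibler divergence. For sparse graphical designs with bounded information per non-null, one version of the filter dominates all knockoff constructions simultaneously. For knockoff data or independent features, it matches every procedure whose excess false discoveries have exponential tails, up to an explicit identifiability term. The gain can be total: in a Gaussian linear model, the power of every knockoff filter tends to zero while that of the CLR filter tends to one.
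\end{abstract}

\section{Introduction}

Controlled feature selection asks which columns of a design $\bX\in\mathbb R^{n\times p}$ affect a response $\bY$, subject to a bound on the FDR. Knockoffs \citep{bc15,cfjl18} pair each feature with a synthetic control and then rank the features while blind to which member of each pair is real. \citet{sf22} showed how to make the best use of this view of the data: rank by the \emph{masked likelihood ratio} (MLR). They also observed that the more informative \emph{unmasked} likelihood ratio of \citet{kr22}, which hides only the feature under test, is not a valid knockoff statistic.

Masking is only a device for proving error control, so a larger question remains. How many discoveries can a valid method make, how many does masking forfeit, and can they be recovered? We show that masking can forfeit almost all of them, and that one explicit procedure recovers the loss in essentially every model.

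\subsection{Review of knockoffs and masked likelihood ratios}\label{sec:review}

Model-X knockoffs $\tbX$ are sampled without looking at $\bY$, in such a way that swapping $\bX_j$ and $\tbX_j$ preserves the law of $[\bX,\tbX]$. Following \citet{sf22}, split the data in two. The \emph{masked data} $D$ consist of $\bY$ and the unordered pairs $\{\bX_j,\tbX_j\}$. The \emph{sign} $Z_j\in\{\pm1\}$ says which member of pair $j$ is real, with a fair coin used if the members coincide. For fixed-X knockoffs the pairs are $\{\bX_j^T\bY,\tbX_j^T\bY\}$. If feature $j$ is null, then $Z_j$ is a fair coin given $(D,Z_{-j})$.

A feature statistic amounts to a guess of each sign and an ordering of the guesses, both based on $D$. Given a Bayesian working model $\Pb$, the MLR statistic is the log odds of the realized $Z_j$ given $D$. The unmasked ratio conditions on $(D,Z_{-j})$ instead. We will compete against the following broad class of filters.

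\begin{definition}\label{def:filter}
A \emph{guessing rule} sees $D$ and uncovers signs one at a time, using what it has seen so far. It then stops, names a set of signs it has not uncovered, and guesses their values. A \emph{knockoff filter of level $q_0$} has $M$ guessing rules and selects one of them in an arbitrary way after seeing all the data. It rejects the correctly guessed features if the wrong guesses number at most $q_0$ times the correct ones, and otherwise rejects nothing.
\end{definition}

The usual filter, with any statistic, has one rule per threshold. The adaptive filter of \citet{rc20} has one rule for each number of steps and each total count of negative statistics. In both cases $M\le(p+1)^2$. Asymptotic statements assume $\log M=O(\log p)$.

\subsection{Theoretical problem statement}\label{sec:problem}

We observe $D$ and $Z=(Z_1,\dots,Z_p)$, with values in standard Borel spaces, and we know a reference law $\nu(\cdot\mid D)$ for $Z$. The features are partitioned into $\chi$ \emph{classes}. For each class $\cC$, the variables $(Z_j)_{j\in\cC}$ are independent under $\nu$ given $(D,Z_{-\cC})$, with conditional laws $\nu_j$. Feature $j$ is \emph{null} under a law $P$ if $Z_j\mid D,Z_{-j}\sim\nu_j$. All laws are assumed to satisfy $P(Z\in\cdot\mid D)\ll\nu(\cdot\mid D)$. Two cases matter most.
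\begin{itemize}
\item \textbf{Setting K (knockoff signs).} Fix any design and any knockoff construction, and take $(D,Z)$ from Section~\ref{sec:review}. Then $\nu$ is uniform and $\chi=1$.
\item \textbf{Setting R (raw features).} Take $D=\bY$ and $Z_j=\bX_j$, and let $\nu$ be the known law of $\bX$. The nulls are the usual conditional independence nulls. The classes come from a coloring of the conditional independence graph, so one can take $\chi=2$ for a Markov chain and $\chi=d+1$ for a graph of degree $d$. Here a competitor may sample any knockoffs it likes.
\end{itemize}

We measure power under a true law $\Ps$, which is an arbitrary mixture of laws $P^{(\theta)}$ and may be a single law. Let $\cH_0=\cH_0(\theta)$ be a set of features that are null under $P^{(\theta)}$, let $\cH_1$ be its complement, and put $s=\E|\cH_1|$. The analyst uses a working model $\Pb$, which may differ from $\Ps$. Like \citet{sf22}, we count discoveries.

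Maximizing this count under an FDR constraint alone is degenerate, since rejecting everything with probability $q$ yields $qp$ expected discoveries. We therefore ask competitors to control their false discoveries with high probability. For a vector $v$, write $v(H)=\sum_{j\in H}v_j$.

\begin{definition}\label{def:cert}
Fix $q'\in[0,1)$, $\lambda\in(0,1]$ and $r\ge0$. A possibly randomized procedure with rejection set $R$ is \emph{$(q',\lambda,r)$-valid} if
\[
\E_P\exp\{\lambda(|R\cap H|-q'|R|)\}\le e^r
\]
for every law $P$ and every set $H$ of features that are null under $P$. It is \emph{$(q',\lambda,r)$-certified} if it also outputs $v_1,\dots,v_p\ge0$ with $v([p])\le q'|R|$ such that, for all such $P$ and $H$,
\begin{equation}\label{eq:cert}
\E_P\exp\{\lambda(|R\cap H|-v(H))\}\le e^r .
\end{equation}
\end{definition}

Certified procedures are valid. A certificate describes a familiar design: estimate the false discoveries by a sum over features, whose null terms already suffice as a bound. The definition does not restrict how $R$ and $v$ use the data. It requires no masking, ordering, stability or efficient computation.

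\begin{proposition}\label{prop:filters}
Let $0<q_0<q'<1$. Every knockoff filter of level $q_0$ is $(q',\lambda,\log(M+1))$-certified, where $\lambda$ depends only on $q'/q_0$. This holds in Setting K, and it holds in Setting R for every model-X knockoff construction.
\end{proposition}

\subsection{Contribution and overview of results}

The CLR filter splits the features into a random number of random folds. It computes likelihood ratios for each fold with the other features unmasked, and then thresholds all of them together. It controls the FDR in finite samples whatever the working model (Theorem~\ref{thm:fdr}). We prove three results about its power.

\textbf{1. Optimality without dependence assumptions.} Theorem~\ref{thm:main} is a finite-sample comparison with every certified procedure, including those that know $\Ps$. In Setting K, it shows that the CLR filter matches every knockoff filter of smaller level up to $o(s)$ discoveries, provided only that
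\[
\log p+\KL(\Ps\|\Pb)=o(s).
\]
By comparison, the theorem of \citet{sf22} covers non-adaptive statistics, takes $\Pb=\Ps$, and assumes $s\gg\log^5p$ and exponentially decaying covariances between signs. In Setting R, under an information bound, our comparison also ranges over all knockoff constructions.

\textbf{2. Comparison with all valid procedures.} When $\chi=1$, Theorem~\ref{thm:all} drops the certificate at the cost of one explicit term. For a correct model, this term is negligible when most non-nulls beat their knockoffs, and also in sparse exchangeable models with any likelihood.

\textbf{3. Masking can cost everything.} Theorem~\ref{thm:sep} gives a linear model with i.i.d.\ Gaussian features in which the CLR filter has power tending to one, while every knockoff filter has power tending to zero. This includes the MLR filter with the correct prior.

\subsection{Related literature}

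The closest optimality results are those of \citet{sf22}, \citet{kr22} for a single hypothesis, and \citet{lf21} for a fixed-X oracle. In isotropic linear models, \citet{wj20} compare knockoffs with the conditional randomization test for particular statistics, and \citet{alm22} give valid procedures that are conjecturally Bayes optimal. \citet{wbc17} study a shared pool of knockoffs for i.i.d.\ features. \citet{clk26} ask how much power masking sacrifices, and show in a normal means model that a small pool of null samples loses nothing asymptotically. We know of no earlier optimality theorem that covers arbitrary models and all adaptive filters.

Several methods relax the joint symmetry of knockoff statistics or add to their rejections \citep{lc21,lfl22,gra25}. They come without general optimality results, and we do not claim that they are all certified.

Our ingredients have precedents. Folds of hypotheses appear in cross-weighting \citep{ih21}. \citet{chh19} bound the false discovery proportion when signs are independent only within groups, using an offset equal to the number of groups. Exponential bounds like \eqref{eq:cert} underlie \citet{kr20}. Our error estimate is a weighted form of that of \citet{st02}, and our scores are conservative local false discovery rates \citep{gw04,sc07,xf26}. Lemma~\ref{lem:area} is a version of the area theorem of coding theory \citep{akt04} and of the pinning lemma \citep{mo08,rt12}. The new step is to combine it with a relabeling of the nulls inside each fold, which yields a converse and a matching procedure.

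\subsection{Notation and outline}

Unmarked expectations are over $\Ps$ and all auxiliary randomness. Different procedures use independent randomness. We write $\cG_B=\sigma(D,Z_{-B})$, and $C$ denotes an absolute constant. Section~\ref{sec:intuition} gives a motivating example, Section~\ref{sec:clr} presents the filter and the main results, and Section~\ref{sec:comp} discusses computation. Proofs are in the appendices.

\section{Intuition and motivation from linear regression}\label{sec:intuition}

\subsection{Intuition: what does masking cost?}

To test feature $j$, only $Z_j$ has to be hidden. A knockoff statistic hides every other sign too, which adds up to one unknown bit per non-null. If the data barely suffice to locate the signals, they cannot also pay for these bits. An adaptive filter can uncover signs, but it can never reject a feature whose sign it has uncovered.

Cross-fitting hides only a fraction $t$ of the signs at a time, and it gives up no feature. It also tames dependence. The hidden signs can be strongly dependent only if hiding a few more signs destroys much information. The total information is bounded, so this cannot happen at most scales of $t$. We therefore draw $t$ uniformly on a logarithmic scale.

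\subsection{A model where every knockoff filter fails}

Fix $\epsilon\in(0,1/2]$ and let $s=\lfloor\epsilon p\rfloor$. Let $\bX$ have i.i.d.\ $\mathcal N(0,1)$ entries, let $\beta$ be uniform on the vectors in $\{0,1\}^p$ with $s$ ones, and let $\bY\mid\bX,\beta\sim\mathcal N(\bX\beta,I_n)$. Take
\[
n=\left\lceil\frac{2(1+\zeta)\log\binom ps}{\log(1+s)}\right\rceil,\qquad(\log p)^{-1/2}\le\zeta\le1 .
\]
This exceeds by a factor $1+\zeta$ the recovery threshold that \citet{rxz19} study for sparser signals.

\begin{theorem}\label{thm:sep}
Fix $q\in(0,1)$ and let $p\to\infty$.
\begin{enumerate}
\item[(a)] Every knockoff filter of level $q$, with any model-X construction, has $\E|R|/s\le c\zeta+o(1)$, where $c$ depends only on $q$ and $\epsilon$.
\item[(b)] Run the CLR filter at level $q$ in Setting K, with independent Gaussian knockoffs, $\Pb=\Ps$, and tuning parameters $N=\lceil\sqrt p\rceil$, $\eta=q/10$, $\delta=\eta^3$. Its rejection set $S$ satisfies $\E|S\cap\cH_1|/s\to1$.
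\end{enumerate}
\end{theorem}

When $\zeta\to0$, the limiting powers are zero and one. No choice of statistic, construction or adaptive ordering closes this gap.

\section{The cross-fitted likelihood ratio filter}\label{sec:clr}

\subsection{Introducing the CLR filter}

Fix a level $q\in(0,1)$, an integer $N\ge3$, and constants $0<\eta\le1/10$ and $0<\delta\le\eta^3$. Put $b=8\log(4/\eta)/(\delta\eta^2)$.

\underline{Step 1: Draw folds.} Draw $\xi_0,\dots,\xi_p$ independently from $\mathrm{Unif}[0,1)$, and set $t=N^{-\xi_0}$ and $K=\lceil1/t\rceil$. For each class $\cC$ and each $k\le K$, form the \emph{fold}
\[
F=\{j\in\cC:(k-1)t\le\xi_j<kt\}.
\]
Its \emph{mask} is $B=F$ if $k<K$, and $B=\{j\in\cC:\xi_j\ge1-t\}\supset F$ if $k=K$. The $\chi K$ folds partition $[p]$. Given $t$, each mask contains each feature of its class independently with probability $t$.

\underline{Step 2: Score the features.} For $j$ in a fold with mask $B$, let $L_j$ be the density of $\Pb(Z_j\in\cdot\mid\cG_B)$ with respect to $\nu_j$. With a fresh uniform variable $\xi_j'$, form the p-value
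\[
U_j=\nu_j\{L_j>L_j(Z_j)\}+\xi'_j\,\nu_j\{L_j=L_j(Z_j)\}.
\]
Let $f_j$ be the nonincreasing rearrangement of $L_j$ on $(0,1)$. Then $L_j(Z_j)=f_j(U_j)$ almost surely. Moreover, $U_j$ is uniform if $Z_j\sim\nu_j$ and has density $f_j$ if $Z_j\sim L_j\nu_j$. Define
\[
c_j=\frac1\delta\int_{1-\delta}^1f_j\le1,\qquad
\ell_j=\min\Big\{1,\frac{c_j}{f_j(U_j)}\Big\},\qquad T_j=\ell_j+\eta U_j,
\]
with $\ell_j=1$ if $f_j(U_j)=0$. Let $\alpha_j(\tau)$ be the probability that $T_j\le\tau$ when $U_j$ is uniform and $f_j$ is held fixed. Since $T_j$ increases strictly with $U_j$, the function $\alpha_j$ is continuous.

\underline{Step 3: Make rejections.} Estimate the number of nulls with score at most $\tau$ by
\[
\hV(\tau)=\frac1\delta\sum_{j=1}^p\alpha_j(\tau)\,\I(U_j>1-\delta).
\]
Sort the features by increasing $T_j$, breaking ties by index. Let $S_m$ be the first $m$ features and $\tau_m$ the $m$th score. Reject $S=S_m$ for the largest $m$ such that
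\begin{equation}\label{eq:rule}
m\ge\chi Kb\qquad\text{and}\qquad\hV(\tau_m)\le(q-3\eta)m .
\end{equation}
If there is no such $m$, set $S=\emptyset$.

In Setting K, $\ell_j=\min(1,e^{-W_j})$, where $W_j=\log\{L_j(Z_j)/L_j(-Z_j)\}$ is the MLR statistic computed with only $B$ masked. Swapping one feature may change the statistics in all other folds, so the usual knockoff argument does not apply. Nevertheless, the filter is valid.

\begin{theorem}\label{thm:fdr}
For every working model and every law of the data, the CLR filter has $\mathrm{FDR}\le q$. It is also $(q,\lambda,r)$-certified with $\lambda=\delta\eta/(8\chi N)$ and $r=\log(16/\eta^2)$.
\end{theorem}

\subsection{The CLR filter is asymptotically optimal}

Our bound depends on the total unmasked information and on the error in the working model:
\[
\cI=\sum_{j=1}^p\E\,\KL\big(\Ps(Z_j\in\cdot\mid D,Z_{-j})\,\|\,\nu_j\big),\qquad
\kappa=\E\,\KL\big(\Ps(Z\in\cdot\mid D)\,\|\,\Pb(Z\in\cdot\mid D)\big).
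\]
In Setting K, we always have $\cI\le s\log2$. Indeed, the conditional law of $Z_j$ is a mixture whose null component is a fair coin, and $\KL$ is convex. Define
\begin{equation}\label{eq:E}
\cE=\frac{s+\cI+\chi N(1+\kappa+r)}{\log N}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Ps$ and $\Pb$ be arbitrary, and let $R$ be any $(q',\lambda,r)$-certified procedure with $q'\le q-10\eta$. Then
\begin{equation}\label{eq:main}
\E|R|-\E|S|\;\le\;\E\big[\,|R|\,\I(|S|<|R|)\big]\;\le\;\frac C\lambda\Big(\eta s+\frac{\cE}{\delta\eta^3}\Big).
\end{equation}
In Setting K, the term $\eta s$ can be omitted.
\end{theorem}

The middle term compares the two methods on the same dataset. It counts \emph{all} of the competitor's discoveries whenever the competitor wins, even by one. In Setting K with $\eta,\delta,\lambda$ fixed and $\kappa+r\le\sqrt s$, the choice $N=\lceil\sqrt s\rceil$ bounds this count by $O(s/\log s)$, uniformly over all models.

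\begin{corollary}\label{cor:asym}
Consider any sequence of problems with $s\to\infty$ that lies in
\begin{enumerate}
\item[(i)] Setting K, with $\kappa+\log p=o(s)$; or
\item[(ii)] Setting R, with $\cI=O(s)$ and $\chi(\kappa+\log p)=o(s)$.
\end{enumerate}
Let $N\to\infty$ with $\chi N(\kappa+\log p)=O(s)$, and take $\eta=(\log N)^{-1/7}$ and $\delta=\eta^3$. Write $S(q)$ for the rejection set at level $q$. Then $\E|S(q)|\ge\E|R|-o(s)$ for every sequence of knockoff filters of fixed level $q_0<q$. In case (ii), these filters may use any construction.

If $\Gamma(q)=\lim\E|S(q)|/s$ exists for each $q$, then for all but countably many $q$, every sequence of knockoff filters of the same level $q$ has $\limsup\E|R|/s\le\Gamma(q)$.
\end{corollary}

\begin{remark}[Misspecification]
If $\Ps$ and $\Pb$ arise from priors $\pi^\star$ and $\pi$ on one family, data processing gives $\kappa\le\KL(\Ps\|\Pb)\le\KL(\pi^\star\|\pi)$. Thus a uniform mixture of $e^{o(s)}$ candidate priors competes with procedures that know which candidate is true.
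\end{remark}

\begin{remark}[The information bound]
Consider Setting R with standardized features and a canonical generalized linear model whose variance function is at most $\sigma^2$. Let $\beta$ have any prior, independent of $\bX$. In terms of mutual information,
\[
\cI=\sum_jI(\bX_j;\bY\mid\bX_{-j})\le\sum_jI(\bX_j;\bY\mid\bX_{-j},\beta)\le\sigma^2n\,\E\|\beta\|^2/2 .
\]
The last step bounds each term by the divergence from the model in which $\bX_j$ is replaced by $\E[\bX_j\mid\bX_{-j}]$. So $\cI=O(s)$ under the usual scaling of effects by $n^{-1/2}$.
\end{remark}

\begin{remark}
For fixed tuning parameters and fixed $\chi$, the CLR filter is itself certified with fixed constants. The benchmark of Theorem~\ref{thm:main} is therefore approached from within the class. When $N$ grows, the filter's own $\lambda$ tends to zero. It can then beat every procedure with fixed $\lambda$, as the proof of Theorem~\ref{thm:sep} shows.
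\end{remark}

\subsection{Comparing with all valid procedures}

For $j$ in a fold with mask $B$, define $\lfdr_j=\Ps(j\in\cH_0\mid\cG_B,Z_j)$, and put
\[
w=\sum_{j=1}^p\E(\ell_j-\lfdr_j)_+^2 .
\]
For a correct model, $w$ reflects the non-nulls that resemble nulls. This is the identifiability gap of the two-groups model \citep{gw04}.

\begin{theorem}\label{thm:all}
Suppose $\chi=1$, and let $R$ be any $(q',\lambda,r)$-valid procedure with $q'\le q-10\eta$. Then
\[
\E\big[\,|R|\,\I(|S|<|R|)\big]\le\frac{w}{\eta^2}+\frac{C\cE}{\lambda\delta\eta^3}.
\]
\end{theorem}

\begin{proposition}\label{prop:w}
Suppose $\Pb=\Ps$.
\begin{enumerate}
\item[(a)] We have $w\le\delta^{-1}\E\,\#\{j\in\cH_1:U_j>1-\delta\}$. In Setting K, $w\le2\,\E\,\#\{j\in\cH_1:W_j\le0\}$.
\item[(b)] In Setting R with $\chi=1$, suppose the law of $(\cH_1,\bX,\bY)$ is invariant under permutations of the features. Then $w\le(\E|\cH_1|^2+Ns)/p$.
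\end{enumerate}
\end{proposition}

In case (b), $w=o(s)$ whenever $\E|\cH_1|^2=o(sp)$ and $N=o(p)$. If also $\cE=o(s)$, then the CLR filter with fixed $\eta,\delta$ asymptotically matches every valid model-X procedure with fixed $\lambda$ and level $q-10\eta$, whatever the likelihood.

\section{Computing the CLR filter}\label{sec:comp}

The filter needs one set of posterior marginals per fold. In Setting K, one can run the Gibbs sampler of \citet{sf22} with the signs outside $B$ frozen at their observed values. This takes at most $N$ runs, and Corollary~\ref{cor:asym} lets $N$ grow arbitrarily slowly.

The proof of Theorem~\ref{thm:fdr} only needs each $L_j$ to be a density computed from $\cG_B$ and independent noise. Approximate samplers and black-box predictors therefore preserve FDR control. Our power results assume exact marginals, and we make no claim about the time needed to compute them.

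\section{Discussion}\label{sec:disc}

Hiding a small random fraction of the features at a time is enough for exact FDR control, and it attains a general upper bound on power. Several questions remain.
\begin{itemize}
\item Our constants, especially $b$, are too large for routine use, and we report no experiments. A sharper calibration of the pooled threshold is needed in practice.
\item We count all discoveries. Maximizing true discoveries may require another ordering, as with the adjusted MLR statistics of \citet{sf22}.
\item When $w$ is of order $s$, we do not determine the best power among valid procedures that lack a certificate.
\item In Setting R, the bound is informative only when $\cI=o(s\log s)$ and $\chi$ is not too large. It would be valuable to dominate all constructions for dense graphs and stronger signals.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Ahn et al.(2022)]{alm22} Ahn, T., Lin, L. and Mei, S. (2022). Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.
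\bibitem[Ashikhmin et al.(2004)]{akt04} Ashikhmin, A., Kramer, G. and ten Brink, S. (2004). Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inform. Theory} 50.
\bibitem[Barber and Cand\`es(2015)]{bc15} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.
\bibitem[Cand\`es et al.(2018)]{cfjl18} Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{JRSS B} 80.
\bibitem[Chakraborty et al.(2026)]{clk26} Chakraborty, A., Lee, J. and Katsevich, E. (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.
\bibitem[Chen et al.(2019)]{chh19} Chen, J., Hou, A. and Hou, T. Y. (2019). A pseudo knockoff filter for correlated features. arXiv:1708.09305.
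\bibitem[Genovese and Wasserman(2004)]{gw04} Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. \emph{Ann. Statist.} 32.
\bibitem[Guan et al.(2025)]{gra25} Guan, C. K., Ren, Z. and Apley, D. W. (2025). One-at-a-time knockoffs: controlled false discovery rate with higher power. arXiv:2502.18750.
\bibitem[Ignatiadis and Huber(2021)]{ih21} Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{JRSS B} 83.
\bibitem[Katsevich and Ramdas(2020)]{kr20} Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48.
\bibitem[Katsevich and Ramdas(2022)]{kr22} Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. \emph{Electron. J. Stat.} 16.
\bibitem[Li and Cand\`es(2021)]{lc21} Li, S. and Cand\`es, E. J. (2021). Deploying the conditional randomization test in high multiplicity problems. arXiv:2110.02422.
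\bibitem[Li and Fithian(2021)]{lf21} Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
\bibitem[Luo et al.(2022)]{lfl22} Luo, Y., Fithian, W. and Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.
\bibitem[Montanari(2008)]{mo08} Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.
\bibitem[Raghavendra and Tan(2012)]{rt12} Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.
\bibitem[Reeves et al.(2019)]{rxz19} Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
\bibitem[Ren and Cand\`es(2020)]{rc20} Ren, Z. and Cand\`es, E. (2020). Knockoffs with side information. arXiv:2001.07835.
\bibitem[Spector and Fithian(2022)]{sf22} Spector, A. and Fithian, W. (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.
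\bibitem[Storey(2002)]{st02} Storey, J. D. (2002). A direct approach to false discovery rates. \emph{JRSS B} 64.
\bibitem[Sun and Cai(2007)]{sc07} Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{JASA} 102.
\bibitem[Wang and Janson(2020)]{wj20} Wang, W. and Janson, L. (2020). A power analysis of the conditional randomization test and knockoffs. arXiv:2010.02304.
\bibitem[Weinstein et al.(2017)]{wbc17} Weinstein, A., Barber, R. and Cand\`es, E. (2017). A power and prediction analysis for knockoffs with lasso statistics. arXiv:1712.06465.
\bibitem[Xiang et al.(2026)]{xf26} Xiang, D., Fithian, W., Ignatiadis, N., Soloff, J. A. and Weinstein, A. (2026). Estimating the local false discovery rate under an unknown symmetric null. arXiv:2606.11548.
\end{thebibliography}

\appendix

\section{Main proofs}

\underline{Main idea}: Lemma~\ref{lem:area} shows that a typical fold has nearly a product law given the rest of the data. Under a product law, the fold can be relabeled so that $\ell_j$ is essentially the probability that $j$ is null. A certificate must remain correct under this relabeling, which forces $\ell(R)\lesssim v([p])$ (Lemma~\ref{lem:converse}). The CLR filter, in turn, matches every set whose average $\ell_j$ is below $q$ (Lemma~\ref{lem:achieve}).

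\underline{Conventions}: Arguments about one fold are conditional on $\xi_0,\dots,\xi_p$, which are independent of the data. In the power proofs we may assume $\cI,\kappa<\infty$. We use the Donsker--Varadhan inequality, $\E_PG\le\KL(P\|Q)+\log\E_Qe^G$. Since $e^{\lambda G_+}\le1+e^{\lambda G}$, it gives
\begin{equation}\label{eq:dv}
\E_Qe^{\lambda G}\le e^r\quad\Longrightarrow\quad\lambda\,\E_PG_+\le\KL(P\|Q)+r+1 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:filters}}

Let $H$ be a set of nulls under $P$. We first check that the knockoff signs in $H$ are independent fair coins given the masked data and the other signs. In Setting K this follows from the definition. In Setting R, for each $j\in H$, the density of $\bX\mid\bY$ with respect to $\nu$ has a version that does not involve $\bX_j$. This is also the density of $[\bX,\tbX]\mid\bY$ with respect to the swap-invariant joint law of features and knockoffs. Hence each swap in $H$ preserves the law of the data, which gives the claim.

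Put $\gamma=q'/q_0>1$, and choose $\lambda\in(0,1]$ with $e^\lambda+e^{-\gamma\lambda}\le2$. For a fixed guessing rule, let $R$ be its set of correct guesses and let $v_j=\gamma\,\I(j\text{ is guessed wrongly})$. Given what the rule has uncovered, its guesses in $H$ are independently correct with probability $1/2$. So the left side of \eqref{eq:cert} is at most one.

The filter outputs either one of these $M$ pairs $(R,v)$, with $v([p])\le q'|R|$, or the pair $(\emptyset,0)$. Summing over the $M+1$ possibilities proves the result. \qed

\subsection{Proof of Theorem~\ref{thm:fdr}}

Let $H$ be a set of nulls, and consider a fold $F$ with mask $B\subset\cC$. Given $\cG_\cC$, each $Z_j$ with $j\in H\cap\cC$ has law $\nu_j$ and is independent of all other coordinates. Thus, given $\cG_B$, the p-values $(U_j)_{j\in F\cap H}$ are i.i.d.\ uniform and the functions $\alpha_j$ are fixed.

Let $\mu(\tau)=\sum_{j\in F\cap H}\alpha_j(\tau)$. Apply Lemma~\ref{lem:max} to the processes $\I(T_j\le\tau)$, and again to $\alpha_j(\tau)\I(U_j>1-\delta)$. For all $\tau\in[0,2]$,
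\[
\sum_{j\in F\cap H}\I(T_j\le\tau)\le(1+\eta)\mu(\tau)+M_F,\qquad
\sum_{j\in F\cap H}\alpha_j(\tau)\I(U_j>1-\delta)\ge(1-\eta)\delta\mu(\tau)-M_F',
\]
where $M_F,M_F'\ge0$ satisfy the bounds of that lemma. Put $\rho=(1+\eta)/(1-\eta)\le11/9$. If $S=S_m$, set $v_j=\rho\,\alpha_j(\tau_m)\I(U_j>1-\delta)/\delta$, and if $S=\emptyset$, set $v=0$. Summing over folds gives
\[
|S\cap H|\le v(H)+\Xi_0,\qquad\Xi_0=\sum_F(M_F+\rho M'_F/\delta).
\]
By Lemma~\ref{lem:max}, the mean of $\Xi_0$ given the folds is at most $\chi K(2/\delta)(4/\eta)\log(4/\eta)=\eta\chi Kb$.

We may assume $q\ge3\eta$, since otherwise $S=\emptyset$. By \eqref{eq:rule}, $v([p])\le\rho(q-3\eta)|S|\le(q-\eta)|S|$, and a nonempty $S$ has at least $\chi Kb$ elements. Therefore
\[
\mathrm{FDR}\le q-\eta+\E\big[\Xi_0/(\chi Kb)\big]\le q .
\]
Finally, $\Xi_0$ is a sum of at most $2\chi N$ of the variables $M_F,M'_F$, each with coefficient at most $2/\delta$. Convexity of the exponential and Lemma~\ref{lem:max} give $\E e^{\lambda\Xi_0}\le16/\eta^2$ for $\lambda=\delta\eta/(8\chi N)$. This proves \eqref{eq:cert}. \qed

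\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:asym}}

For a subset $B$ of a class, let $Q_B$ be the following law. Draw $(D,Z_{-B})$ from $\Ps$, and then draw the $Z_j$, $j\in B$, independently from $\Pb(Z_j\in\cdot\mid\cG_B)$. Put $\Delta(B)=\KL(\Ps\|Q_B)$, and let $\sum_B$ denote a sum over the $\chi K$ masks.

\begin{lemma}\label{lem:area}
We have
\[
\E\sum_B\Delta(B)\le\frac{2(\cI+\chi N\kappa)}{\log N}\qquad\text{and}\qquad\E K\le\frac{2N}{\log N}.
\]
In particular, $\E\sum_B\{\Delta(B)+r+1\}\le2\cE$.
\end{lemma}

\begin{proof}
Fix a class $\cC$. For $B\subset\cC$ and $j\in\cC\setminus B$, define
\begin{align*}
I(B)&=\E\,\KL\big(\Ps(Z_B\mid\cG_B)\,\|\,\textstyle\bigotimes_{k\in B}\nu_k\big),&
i_j(B)&=\E\,\KL\big(\Ps(Z_j\mid\cG_{B\cup j})\,\|\,\nu_j\big),\\
J(B)&=\E\,\KL\big(\Ps(Z_B\mid\cG_B)\,\|\,\Pb(Z_B\mid\cG_B)\big),&
e_j(B)&=\E\,\KL\big(\Ps(Z_j\mid\cG_{B\cup j})\,\|\,\Pb(Z_j\mid\cG_{B\cup j})\big).
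\end{align*}
The chain rule gives $I(B\cup j)=I(B)+i_j(B)$ and $J(B\cup j)=J(B)+e_j(B)$, as well as $J(\cC)\le\kappa$. Since $\nu_j$ is $\cG_\cC$-measurable, convexity of $\KL$ gives $i_j(B)\le i_j(\emptyset)$. All of these quantities are therefore finite.

The divergence from a product law is the divergence from the product of one's own marginals, plus the sum of the marginal divergences. Applying this to both $\Delta(B)$ and $I(B)$ yields
\begin{equation}\label{eq:split}
\Delta(B)=\Big[I(B)-\sum_{j\in B}i_j(B\setminus j)\Big]+\sum_{j\in B}e_j(B\setminus j),
\end{equation}
where the bracket is nonnegative.

Let $B_t$ contain each element of $\cC$ independently with probability $t$. Put $\bar I(t)=\E I(B_t)$ and $\bar J(t)=\E J(B_t)$. Differentiating these polynomials gives
\[
\bar I'(t)=\sum_{j\in\cC}\E\,i_j(B_t\setminus j),\qquad\bar J'(t)=\sum_{j\in\cC}\E\,e_j(B_t\setminus j)\ge0 .
\]
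In particular,
\begin{equation}\label{eq:Ibar}
\bar I(t)\le t\sum_{j\in\cC}i_j(\emptyset).
\end{equation}
The event $j\in B_t$ is independent of $B_t\setminus j$, so \eqref{eq:split} gives $\E\Delta(B_t)=\bar I(t)-t\bar I'(t)+t\bar J'(t)$. Now $K\le2/t$, and $t$ has density $1/(t\log N)$ on $[1/N,1]$. The expected sum of $\Delta$ over the masks in $\cC$ is thus at most
\[
\frac2{\log N}\int_{1/N}^1\Big\{-\frac{d}{dt}\frac{\bar I(t)}t+\frac{\bar J'(t)}t\Big\}dt
\le\frac{2}{\log N}\big\{N\bar I(1/N)+N\kappa\big\}.
\]
Apply \eqref{eq:Ibar} and sum over classes. The bound on $\E K$ follows from $\int_{1/N}^1t^{-2}dt\le N$.
\end{proof}

\begin{lemma}\label{lem:converse}
If $(R,v)$ satisfies \eqref{eq:cert} with $v\ge0$, then
\[
\E\big((1-\eta)\ell(R)-v([p])\big)_+\le\frac1\lambda\Big(\frac{34\,\cE}{\eta^2}+\frac{2\delta s}{\eta}\Big).
\]
In Setting K, the last term can be omitted.
\end{lemma}

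\begin{proof}
Fix a fold $F$ with mask $B$.

\underline{Step 1: Relabel the fold.} For $j\in F$, put
\[
c_j'=(1-\eta)c_j,\qquad a_j=\int\max(L_j,c'_j)\,d\nu_j\ge1,\qquad g_j=\max(L_j,c_j')/a_j .
\]
Define $Q'$ like $Q_B$, but with $g_j$ in place of $L_j$ for $j\in F$. We have $g_j\ge h_j$, where $h_j=c_j'/a_j<1$. So given $\cG_B$, we can generate $Z_F$ under $Q'$ as follows, independently over $j$. With probability $h_j$, put $j$ in a set $H$ and draw $Z_j$ from $\nu_j$. Otherwise, draw $Z_j$ from the density $(g_j-h_j)/(1-h_j)$.

Conditional on the value of $H$, this is a law of the data under which every feature in $H$ is null. Averaging \eqref{eq:cert} over $H$ and using $v(H)\le v(F)$ gives
\[
\E_{Q'}\exp\{\lambda(|R\cap H|-v(F))\}\le e^r .
\]
Given the data and the competitor's randomness, the probability that $j\in H$ is
\[
h_j/g_j(Z_j)=\min\{1,c'_j/L_j(Z_j)\}\ge(1-\eta)\ell_j .
\]
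By Jensen's inequality, $\E_{Q'}e^{\lambda G_F}\le e^r$, where $G_F=(1-\eta)\ell(R\cap F)-v(F)$. Since $g_j\ge L_j/a_j$, inequality \eqref{eq:dv} gives
\begin{equation}\label{eq:GF}
\lambda\,\E(G_F)_+\le\Delta(B)+\sum_{j\in F}\E\log a_j+r+1 .
\end{equation}

\underline{Step 2: Bound the normalizers.} In Setting K, $c_j=\min L_j$ and so $a_j=1$. In general,
\[
\log a_j\le\int(c_j'-L_j)_+\,d\nu_j\le\nu_j\{L_j<c'_j\}\le\delta,
\]
where the last step holds because $f_j\ge c_j$ on $(0,1-\delta)$. Let $\omega_j=\Ps(j\in\cH_0\mid\cG_B)$, and let $L_j^\star$ be the density of $\Ps(Z_j\in\cdot\mid\cG_B)$. A null $Z_j$ has law $\nu_j$, so $L_j^\star\ge\omega_j$.

If $\omega_j\le1-\eta/2$, then $\log a_j\le\delta\le2\delta(1-\omega_j)/\eta$. Otherwise, on the set $\{L_j<c_j'\}$,
\[
\sqrt{L_j^\star}-\sqrt{L_j}\ge\sqrt{1-\eta/2}-\sqrt{1-\eta}\ge\eta/4 .
\]
Since $\int(\sqrt{L_j^\star}-\sqrt{L_j})^2d\nu_j\le\KL(L_j^\star\nu_j\|L_j\nu_j)$, it follows that $\log a_j\le16\eta^{-2}\KL(L_j^\star\nu_j\|L_j\nu_j)$. Combining the two cases with \eqref{eq:split},
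\[
\sum_{j\in F}\E\log a_j\le\frac{2\delta}\eta\,\E|F\cap\cH_1|+\frac{16}{\eta^2}\Delta(B).
\]

\underline{Step 3: Sum over folds.} The folds partition $[p]$, so $\sum_FG_F=(1-\eta)\ell(R)-v([p])$. Sum \eqref{eq:GF} and apply Lemma~\ref{lem:area}.
\end{proof}

\begin{lemma}\label{lem:achieve}
For any random set $R\subset[p]$,
\[
\E\big[\,|R|\,\I(|S|<|R|)\big]\le\frac2\eta\,\E\big(\ell(R)-(q-9\eta)|R|\big)_++\frac{C\cE}{\delta\eta^3}.
\]
\end{lemma}

\begin{proof}
\underline{Step 1: Compare $\hV$ with $\ell$.} Fix a fold $F$ with mask $B$. Under $Q_B$ and given $\cG_B$, the $U_j$, $j\in F$, are independent with densities $f_j$. The process $\alpha_j(\tau)\I(U_j>1-\delta)$ has mean $\delta c_j\alpha_j(\tau)$. The process $\ell_j\I(T_j\le\tau)$ has mean
\[
\int_0^{\alpha_j(\tau)}\min(f_j,c_j)\ge c_j\min\{\alpha_j(\tau),1-\delta\}\ge(1-\eta)c_j\alpha_j(\tau).
\]
Both means are continuous in $\tau$. Let $M'_F$ and $M_F$ be the suprema in Lemma~\ref{lem:max} for these two families, centered at their means under $Q_B$. Since $(1+\eta)/(1-\eta)^2\le1+4\eta\le2$, summing over folds gives, for all $\tau\in[0,2]$,
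\begin{equation}\label{eq:Vup}
\hV(\tau)\le(1+4\eta)\sum_j\ell_j\I(T_j\le\tau)+\Xi,\qquad\Xi=\sum_F(2M_F+M'_F/\delta).
\end{equation}
By Lemma~\ref{lem:max} and the Donsker--Varadhan inequality, the means of $M_F$ and $M_F'$ under $\Ps$ are at most $(2/\eta)\{\Delta(B)+\log(16/\eta^2)\}$. Lemma~\ref{lem:area} then gives $\E\Xi\le C\cE/(\delta\eta^2)$ and $\E[\chi Kb]\le C\cE/(\delta\eta^3)$.

\underline{Step 2: Try $m=|R|$.} Suppose $m=|R|\ge1$, and put $G=(\ell(R)-(q-9\eta)m)_+$. Since $S_m$ has the $m$ smallest scores,
\[
\ell(S_m)\le T(S_m)\le T(R)\le\ell(R)+\eta m\le(q-8\eta)m+G .
\]
For $\tau<\tau_m$, every feature with $T_j\le\tau$ lies in $S_m$. Let $\tau\uparrow\tau_m$ in \eqref{eq:Vup}. By continuity of $\hV$,
\[
\hV(\tau_m)\le(1+4\eta)\ell(S_m)+\Xi\le(q-4\eta)m+2G+\Xi .
\]
If $m\ge\chi Kb$ and $\eta m\ge2G+\Xi$, then $m$ satisfies \eqref{eq:rule} and so $|S|\ge|R|$. Hence
\[
|R|\,\I(|S|<|R|)\le\chi Kb+(2G+\Xi)/\eta .
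\]
Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is immediate. Since $\ell_j\le1$ and $v([p])\le(q-10\eta)|R|$,
\[
\ell(R)-(q-9\eta)|R|\le(1-\eta)\ell(R)-v([p]).
\]
Substitute Lemma~\ref{lem:converse} into Lemma~\ref{lem:achieve} and use $\delta/\eta^2\le\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
Fix $q'\in(q_0,q)$. By Proposition~\ref{prop:filters}, the competitor is $(q',\lambda,r)$-certified with fixed $\lambda$ and $r=O(\log p)$. Then $\cE=O(s/\log N)$, and eventually $q'\le q-10\eta$. The right side of \eqref{eq:main} is $O(s(\log N)^{-1/7})=o(s)$.

For a competitor of level $q$, this gives $\limsup\E|R|/s\le\Gamma(q'')$ for all $q''>q$. The function $\Gamma$ is nondecreasing, so it is right-continuous outside a countable set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all} and Proposition~\ref{prop:w}}

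\begin{proof}[Proof of Theorem~\ref{thm:all}]
Here $\chi=1$, so each $\nu_j$ depends only on $D$. For $A\subset[p]$, put $\phi_j(A)=\Ps(j\in\cH_0\mid\cG_A)$. Then $\lfdr_j=\phi_j(B_j\setminus j)$, where $B_j$ is the mask of the fold containing $j$. Given $t$, draw a set $A$ containing each feature independently with probability $t$, independently of everything else.

\underline{Step 1: Use validity.} Condition on $A$. Let $Q$ draw $(\cH_0,D,Z_{-A})$ from $\Ps$ and then draw $Z_A$ from $\bigotimes_{j\in A}\nu_j$. Given $\theta$, the features in $\cH_0$ remain null under $Q$. Thus $\E_Q\exp\{\lambda(|R\cap\cH_0|-q'|R|)\}\le e^r$.

Let $P'$ draw $(D,Z)$ from $\Ps$ and then draw a fresh set $\cH_0$ from $\Ps(\cH_0\in\cdot\mid\cG_A)$. The laws $P'$ and $Q$ agree on $(\cH_0,D,Z_{-A})$, so $\KL(P'\|Q)=I(A)$. By \eqref{eq:Ibar}, $\E I(A)\le\cI\,\E t\le\cI/\log N$. Apply \eqref{eq:dv}, followed by Jensen's inequality over the fresh set:
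\begin{equation}\label{eq:phi}
\E\Big(\sum_{j\in R}\phi_j(A)-q'|R|\Big)_+\le\frac{\cI/\log N+r+1}\lambda\le\frac\cE\lambda .
\end{equation}

\underline{Step 2: Compare the two masks.} Let $A_u$ contain each feature independently with probability $\min(u,1)$, and put
\[
\Phi(u)=\sum_j\E\big[\{1-\phi_j(A_u\setminus j)\}^2\big].
\]
Then $0\le\Phi\le s$, and $\Phi$ is nonincreasing by Jensen's inequality. Given $t$, the sets $B_j\setminus j$ and $A\setminus j$ are independent with inclusion probability $t$. Their union has inclusion probability at most $2t$. By orthogonality of martingale increments, replacing either set by the union changes the $\phi_j$ by at most $\Phi(t)-\Phi(2t)$ in total mean square.

For the features $j\in A$, use instead $(x-y)^2\le(1-x)+(1-y)$ for $x,y\in[0,1]$. These features contribute at most $2ts$. Altogether,
\[
\sum_j\E\big[(\lfdr_j-\phi_j(A))^2\mid t\big]\le4\{\Phi(t)-\Phi(2t)\}+2ts .
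\]
Since $\int_{1/N}^1\{\Phi(t)-\Phi(2t)\}\,dt/t\le\int_{1/N}^{2/N}\Phi(t)\,dt/t\le s\log2$, the right side has mean at most $5s/\log N\le5\cE$.

\underline{Step 3: Conclude.} The inequality $x+y\le\eta+(x^2+y^2)/(2\eta)$ gives
\[
\ell_j\le\phi_j(A)+\eta+\frac{(\ell_j-\lfdr_j)_+^2+(\lfdr_j-\phi_j(A))^2}{2\eta}.
\]
Sum over $j\in R$, and use \eqref{eq:phi} and Step 2 to obtain
\[
\E\big(\ell(R)-(q'+\eta)|R|\big)_+\le\frac\cE\lambda+\frac{w+5\cE}{2\eta}.
\]
Since $q'+\eta\le q-9\eta$, Lemma~\ref{lem:achieve} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:w}]
Let $B$ be the mask for feature $j$ and $\omega_j=\Ps(j\in\cH_0\mid\cG_B)$. Since $\Pb=\Ps$, we have $L_j\ge\omega_j$, $c_j\ge\omega_j$ and $\lfdr_j=\omega_j/L_j(Z_j)$. Using $c_j\le1$,
\[
0\le\ell_j-\lfdr_j=\frac{\min\{L_j(Z_j),c_j\}-\omega_j}{L_j(Z_j)}\le1-\omega_j .
\]

(a) This difference dominates its square, and its mean given $\cG_B$ is at most
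\[
c_j-\omega_j=\delta^{-1}\Ps(j\in\cH_1,\;U_j>1-\delta\mid\cG_B).
\]
In Setting K, the probability over $\xi_j'$ that $U_j>1-\delta$ is at most $2\delta\,\I(W_j\le0)$.

(b) By symmetry within $B$, $1-\omega_j=\E[\,|B\cap\cH_1|/|B|\mid\cG_B]$. Given its size, $\cH_1$ is a uniformly random set. Jensen's inequality and the hypergeometric second moment give
\[
\E(1-\omega_j)^2\le\E|\cH_1|^2/p^2+(s/p)\,\E[1/|B|].
\]
Given $t$, we have $|B|\sim1+\mathrm{Bin}(p-1,t)$, so $\E[1/|B|\mid t]\le1/(tp)\le N/p$. Sum over $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}

Write $h=\log\binom ps$, which is of order $p$.

\underline{Step 1: Recovery with a small mask.} Let $\tbX$ be an independent copy of $\bX$, and fix $B$ with $|B|\le\zeta h/2$. A \emph{candidate} consists of $s$ features and a column for each. The column is $\bX_j$ if $j\notin B$, and either $\bX_j$ or $\tbX_j$ if $j\in B$. There are at most $e^h2^{|B|}$ candidates, and they can be listed from $\cG_B$. Say that a candidate \emph{fits} if $\bY$ minus the sum of its columns has squared norm at most $2n$.

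The true candidate fits with probability $1-o(1)$. A candidate with $k$ incorrect columns has residual $\mathcal N(0,(1+2k)I_n)$. By the Chernoff bound $\mathbb P(\chi^2_n\le xn)\le(ex)^{n/2}$, it fits with probability at most $(e/k)^{n/2}$. For $k\ge s/\log p$ and large $p$,
\[
\frac n2\log\frac ke\ge(1+\zeta)h\Big\{1-O\Big(\frac{\log\log p}{\log p}\Big)\Big\}\ge(1+3\zeta/4)h .
\]
By a union bound, some such candidate fits with probability at most $e^{-\zeta h/4}$. So with probability $1-o(1)$, uniformly in $B$, a fitting candidate exists and every fitting candidate has fewer than $s/\log p$ incorrect columns.

\underline{Step 2: Part (a).} With $B=\emptyset$, Step 1 estimates $\beta$ from $(\bX,\bY)$ with $o(p)$ expected errors. Fano's inequality, applied to each coordinate, gives $H(\beta\mid\bX,\bY)=o(p)$. Marginally, $\bY\sim\mathcal N(0,(1+s)I_n)$. Hence the mutual information between design and response is
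\[
I(\bX;\bY)=I(\bX,\beta;\bY)-I(\beta;\bY\mid\bX)=\frac n2\log(1+s)-h+o(p)=\zeta h+o(p).
\]
Let $P_0$ be the product of the marginal laws of $\bX$ and $\bY$, under which all features are null. Proposition~\ref{prop:filters} with $q'=(1+q)/2$ and $H=[p]$ gives $\E_{P_0}e^{\lambda(1-q')|R|}\le M+1$. Since $\KL(\Ps\|P_0)=I(\bX;\bY)$, the Donsker--Varadhan inequality gives
\[
\lambda(1-q')\,\E|R|\le\zeta h+o(p).
\]
This proves (a).

\underline{Step 3: Part (b).} Put $x_j=\beta_jZ_j$. Null signs are fair, so $\E[Z_j\mid\cG_B]=\E[x_j\mid\cG_B]$ for $j\in B$. With $B_t$ as in Lemma~\ref{lem:area}, define
\[
d(t)=\sum_j\E\big(x_j-\E[x_j\mid\cG_{B_t\cup j}]\big)^2=\frac1t\,\E\sum_{j\in B_t}\big(x_j-\E[x_j\mid\cG_{B_t}]\big)^2 .
\]
This function is nondecreasing and at most $p$. Let $t_0=\zeta h/(4p)$, so that $|B_{t_0}|\le\zeta h/2$ except with probability $o(1/p)$. A candidate with $k$ incorrect columns yields an estimate of $x$ with at most $2k$ errors. Step 1 therefore gives
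\[
t_0\,d(t_0)\le o(t_0p)+O(s/\log p).
\]
Since $\zeta\ge(\log p)^{-1/2}$, we get $d(t_0)=o(p)$. Also, $\mathbb P(t>t_0)\le\log(1/t_0)/\log N\to0$. Hence $\E\,d(t)=o(p)$.

Let $m_j=\E[Z_j\mid\cG_B]$, where $B$ is the mask for feature $j$. We have shown that $\sum_j\E(m_jZ_j-\beta_j)^2=o(p)$. Now $\ell_j=\min\{1,(1-m_jZ_j)/(1+m_jZ_j)\}$ is a $2$-Lipschitz function of $m_jZ_j$, equal to one at zero and to zero at one. By Cauchy--Schwarz,
\begin{equation}\label{eq:ellgood}
\sum_j\E\,|\ell_j-(1-\beta_j)|=o(p).
\end{equation}
Apply Lemma~\ref{lem:achieve} with $R=\cH_1$ and $r=0$. Since $\E\,\ell(\cH_1)=o(s)$ and $\cE=o(s)$, we obtain $\mathbb P(|S|\ge s)\to1$.

By \eqref{eq:ellgood}, the set $\{j:T_j<1/2\}$ differs from $\cH_1$ in $o(s)$ features on average. This set and $S_s$ are initial segments of the same ordering, so $\E|S_s\cap\cH_1|=s-o(s)$. Since $S\supset S_s$ whenever $|S|\ge s$, part (b) follows. \qed

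\section{Technical proofs}

\begin{lemma}\label{lem:max}
Let $Y_j:[0,2]\to[0,1]$ be finitely many independent, nondecreasing, right-continuous processes with $Y_j(0)=0$. Suppose their sum $Y$ has a continuous mean $\mu$. For $\eta\in(0,1/2]$, define
\[
M=\sup_{\tau\in[0,2]}\big\{|Y(\tau)-\mu(\tau)|-\eta\mu(\tau)\big\}\ge0 .
\]
Then $\E e^{\eta M/2}\le16/\eta^2$ and $\E M\le(4/\eta)\log(4/\eta)$.
\end{lemma}

\begin{proof}
Write $M(\tau)$ for the expression inside the supremum. For $|u|\le1$,
\[
\E e^{uY(\tau)}\le\exp\{(e^u-1)\mu(\tau)\}\le\exp\{(u+u^2)\mu(\tau)\}.
\]
Taking $u=\pm\eta/2$ gives $\E e^{\eta M(\tau)/2}\le2e^{-\eta^2\mu(\tau)/4}$.

Form a grid consisting of $0$, $2$, and one point where $\mu=i$ for each positive integer $i\le\mu(2)$. Between consecutive grid points, $\mu$ grows by at most one. Since $Y$ and $\mu$ are monotone, $M$ exceeds the maximum of $M(\tau)$ over the grid by at most $2$. Therefore
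\[
\E e^{\eta M/2}\le2e^\eta\Big(1+\sum_{i\ge0}e^{-\eta^2i/4}\Big)\le2e^{1/2}\Big(2+\frac4{\eta^2}\Big)\le\frac{16}{\eta^2}.
\]
The bound on the mean follows from Jensen's inequality.
\end{proof}

\end{document}
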